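\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent {\it Proof.} \,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Positive correlations in random geometric graphs of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In infinite dimension, hard random geometric graphs on the hypercube contain more cliques than Erd\H{o}s--R\'enyi graphs with the same link density. We ask whether geometry can ever make a subgraph \emph{rarer}, and whether a subgraph can deviate from the Erd\H{o}s--R\'enyi prediction while cliques do not.
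We show that both answers are negative when the coordinates of the nodes are independent, symmetric and unimodal, in every dimension, for every $p$-distance and for every non-increasing activation function.
First, the occurrences of any two (not necessarily induced) subgraphs are positively correlated. This is an analogue of the Gaussian correlation inequality that holds on the hypercube, where the inequality for general symmetric convex sets is false.
Second, the excess density of any subgraph is at most the excess density of triangles, divided by the link density, times a constant that depends only on the subgraph.
Both results also hold on tori, spheres and Hamming cubes.
Conversely, among coordinate laws whose support is an interval, only the symmetric unimodal ones give positive correlations for all dimensions and activation functions.
\end{abstract}

\section{Introduction}

In a random geometric graph (RGG), nodes are independent random points, and two nodes are linked with a probability that decreases with their distance \cite{Penrose}. A basic way to measure the effect of geometry is to compare the probability $\rho_g$ that given nodes carry all the links of a graph $g$ with the value $x^{|g|}$ that it takes in an Erd\H{o}s--R\'enyi (ER) graph. Here $x$ is the link density and $|g|$ is the number of links of $g$.

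Erba, Ariosto, Gherardi and Rotondo \cite{Erba} made this comparison for points with i.i.d.\ coordinates in the limit of infinite dimension $d$, extending an observation of Dall and Christensen \cite{Dall}. On the hypercube, they found that the clique densities of hard RGGs stay above the ER values, while those of soft RGGs approach them. They also suggested that a deviation of cliques signals a deviation of most other subgraphs. This raises a question that makes sense at every finite $d$. \emph{Is the ER value a floor for all subgraphs, and do cliques tell us how far above the floor the other subgraphs can be?}

For general graphs there is no such principle. Triangles can be rarer than in an ER graph, and the correct number of triangles does not imply the correct number of other subgraphs, although the correct number of $4$-cycles does \cite{CGW}. For bipartite $g$ the corresponding statements are Sidorenko's conjecture and the forcing conjecture, and a counterexample to both has recently been announced \cite{OpenAI}. Euclidean geometry alone does not help either, as a six-point example in Appendix~\ref{app:examples} shows.

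Most comparisons between RGGs and ER graphs are asymptotic in $d$ and tied to one geometry. On the sphere they include estimates for triangles \cite{BDER}, bounds for general signed subgraphs \cite{BB} and sharp detection thresholds \cite{DMSWX,HMS}; for cliques on the torus see \cite{FGKS}. The exact inequalities closest to ours come from other fields. For $p\ge1$, a hard link is a symmetric convex constraint on the nodes. Positive correlation therefore follows from Royen's Gaussian correlation inequality \cite{Royen} when the coordinates are Gaussian, and from its extension by Eskenazis, Nayar and Tkocz \cite{ENT} when they are scale mixtures of Gaussians. That route is closed for the hypercube, where the inequality for symmetric convex sets is false (Appendix~\ref{app:examples}). The versions for general product measures in \cite{BHS} need symmetry or convexity conditions that links do not satisfy. On the sphere, the bound $\rho_g\ge x^{|g|}$ can be deduced from a monotonicity theorem of Cohen-Alloro and Peled \cite[Theorem~1.3]{CP}, and Herbst \cite{Herbst} proved a correlation inequality for monomials in inner products. For log-supermodular kernels, lower bounds of this kind follow from the Bethe approximation \cite{CRS}.

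Our results are the following. In (i) and (ii) the coordinates are independent, symmetric and unimodal, while the dimension, the $p$-distance and the non-increasing activation function are arbitrary.
\begin{itemize}
\item[(i)] Any two subgraphs are positively correlated: $\rho_{g\cup g'}\ge\rho_g\rho_{g'}$. In particular $\rho_g\ge x^{|g|}$ for every $g$ (Theorem~\ref{thm:corr}).
\item[(ii)] The triangle density $\rho_3$ controls all deviations from above:
\[
\rho_g-x^{|g|}\le 5\cdot3^{|g|}\,\frac{\rho_3-x^3}{x}
\]
(Theorem~\ref{thm:triangle}). We are not aware of an earlier bound of this type that is uniform in the dimension and in the activation function, even for Gaussian or spherical nodes.
\item[(iii)] For hard RGGs at fixed link density $x\in(0,1)$, with $p<\infty$ and an atomless symmetric unimodal coordinate law with finite moment of order $2p$, every subgraph other than a matching exceeds its ER value by a margin independent of $d$ (Theorem~\ref{thm:hard}).
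\item[(iv)] Among coordinate laws whose support is an interval, the correlation inequality in (i) characterizes the symmetric unimodal ones (Theorem~\ref{thm:converse}).
\end{itemize}

The proofs start from two independent copies of the nodes and glue them together, one coordinate of one node at a time. We show that each gluing step is an unnormalized two-point function of a ferromagnetic Ising model. The embedding of Ising spins through a reflection goes back to Wolff \cite{Wolff} and is developed in \cite{CP}. The sign of the two-point function is Griffiths' first inequality \cite{Griffiths}, which we use in its random-cluster form \cite{FK}.

Section~\ref{sec:def} defines the ensembles. Sections~\ref{sec:corr} to~\ref{sec:converse} prove (i) to (iv), in this order. Section~\ref{sec:discussion} discusses consequences and open problems, and Appendix~\ref{app:examples} contains three counterexamples.

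\section{\emph{Hard}, \emph{soft} and \emph{reflective} ensembles}
\label{sec:def}

In the ensembles of \cite{Erba}, the nodes $Y_1,Y_2,\dots$ are independent points of $\R^d$ whose coordinates $Y_i^k$ are i.i.d.\ with law $\tau$. Given the nodes, each pair $ij$ is linked independently with probability $W(Y_i,Y_j)$, where
\begin{equation}\label{eq:W}
W(y,z)=h\big(\|y-z\|_p^{\min(1,p)}\big),\qquad 0<p\le\infty,
\end{equation}
and the activation function $h:[0,\infty)\to[0,1]$ is non-increasing. The \emph{hard} choice is $h(t)=\mathbf 1\{t\le r\}$. The standard \emph{soft} choice is the Rayleigh function $h(t)=\exp[-\xi(t/r)^\eta]$, with $\xi=\log2$.

We call $\tau$ \emph{symmetric unimodal} if, for some $m\in\R$, it consists of a density that is a non-increasing function of $|y-m|$, and possibly of an atom at $m$. The uniform law on $[0,1]$, which gives the hypercube, is an example. We will use this hypothesis through the following property.

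Let $(S,\delta)$ be a separable metric space. A Borel probability measure $\tau$ on $S$ is \emph{reflective} if, for all $a\ne b$ in $S$, there are an isometry $R$ of $S$ with $R^2=\mathrm{id}$ and $Ra=b$, and a Borel set $S_+$, such that:
\begin{itemize}
\item[(R1)] $S$ is the disjoint union of $S_+$, $RS_+$ and the set $S_0$ of fixed points of $R$;
\item[(R2)] $\delta(y,z)\le\delta(y,Rz)$ for all $y,z\in S_+$;
\item[(R3)] $\tau(RA)\le\tau(A)$ for every Borel set $A\subset S_+$.
\end{itemize}
A symmetric unimodal law on $\R$ is reflective. Take $Ry=a+b-y$, and let $S_+$ be an open half-line with endpoint $(a+b)/2$ whose closure contains $m$. Then (R3) holds because $m\notin RS_+$ and $|y-m|\le|Ry-m|$ on $S_+$. Reflections in hyperplanes show in the same way that radially non-increasing densities on Euclidean spaces are reflective, and so are the uniform measures on circles and spheres. Any law on a finite set with the $0$--$1$ distance is reflective as well: $R$ transposes $a$ and $b$, and $S_+$ consists of the more likely of the two.

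A \emph{reflective ensemble} has i.i.d.\ nodes with law $\nu=\tau_1\otimes\dots\otimes\tau_d$, where each $\tau_k$ is reflective on a space with metric $\delta_k$, and links drawn from a \emph{monotone kernel}
\begin{equation}\label{eq:kernel}
W(y,z)=w\big(\delta_1(y^1,z^1),\dots,\delta_d(y^d,z^d)\big).
\end{equation}
Here $w$ is a Borel function with values in $[0,1]$, non-increasing in each argument. This class contains all the ensembles \eqref{eq:W} with symmetric unimodal $\tau$. It also contains hard and soft RGGs on cubic tori, on Hamming cubes and, taking $d=1$, on Euclidean spheres and balls of any dimension.

We identify a finite simple graph $g$ with its set of links, and write
\begin{equation}
W_g=\prod_{ij\in g}W(Y_i,Y_j),\qquad \rho_g=\E\,W_g,\qquad x=\E\,W(Y_1,Y_2),\qquad \eps_g=\rho_g-x^{|g|}.
\end{equation}
We always assume $x>0$, and call $\eps_g$ the \emph{excess} of $g$. For the $M$-clique we write $\rho_M$ and $\eps_M$. We denote by $C_n$ the cycle of length $n$, and by $C_n^+$ the same cycle with one pendant link attached. A \emph{linear forest} is a union, possibly empty, of vertex-disjoint paths. Finally, $D(y)=\E\,W(y,Y_1)$ is the normalized degree, and
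\begin{equation}
v=\operatorname{Var}D(Y_1)
\end{equation}
is the excess of the path with two links.

\section{A correlation inequality for links in any dimension}
\label{sec:corr}

We begin with a single coordinate. Let $\tau$ be reflective on $(S,\delta)$. Let $\Lambda$ be a finite loopless multigraph on $\{1,\dots,n\}$, in which each link $e$ carries a non-increasing function $w_e:[0,\infty)\to[0,1]$. For $f\subset\Lambda$ and $a,b\in S$, define
\begin{equation}
K_f(a,b)=\E\prod_{e=ij\in f}w_e\big(\delta(y_i,y_j)\big),
\end{equation}
where $y_1=a$, $y_2=b$, and $y_3,\dots,y_n$ are i.i.d.\ with law $\tau$. The gain obtained by gluing the vertices $1$ and $2$ is measured by
\begin{equation}
Q_f(a,b)=K_f(a,a)+K_f(b,b)-K_f(a,b)-K_f(b,a).
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
For all $a,b\in S$,
\begin{equation}
0\le Q_\Lambda(a,b)\le\sum_{\substack{f\subset\Lambda\\ \text{\rm linear forest}}}Q_f(a,b).
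\end{equation}
\end{lemma}

\pf
For $a=b$ all terms vanish. Otherwise take $R$ and $S_+$ as in the definition. Since $Q_f$ is symmetric, we may assume $a\in S_+$.

\textbf{1) Spins.} For $i\ge3$, set $(z_i,\sigma_i)=(y_i,+1)$ if $y_i\in S_+\cup S_0$, and $(z_i,\sigma_i)=(Ry_i,-1)$ otherwise. Given $z_3,\dots,z_n$, these spins are independent, and $\sigma_i=+1$ with a probability $\pi_i\ge1/2$. Indeed, $\pi_i=1$ if $z_i\in S_0$. On $S_+$, $\pi_i$ is the density of $\tau$ with respect to $\tau+\tau\circ R$, evaluated at $z_i$, and this is at least $1/2$ by (R3).

Set also $z_1=z_2=a$, and let $\sigma_1,\sigma_2$ be further independent spins with $\pi_1=\pi_2=1/2$. For $i=1,2$, let $y_i=a$ if $\sigma_i=+1$ and $y_i=b$ otherwise. With this convention,
\[
Q_f=4\,\E\Big[\sigma_1\sigma_2\prod_{e=ij\in f}w_e\big(\delta(y_i,y_j)\big)\Big].
\]
The distance $\delta(y_i,y_j)$ equals $\delta(z_i,z_j)$ if $\sigma_i=\sigma_j$, and $\delta(z_i,Rz_j)$ otherwise. The second value is at least the first by (R2), with equality if $z_i$ or $z_j$ lies in $S_0$. Hence
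\[
w_e\big(\delta(y_i,y_j)\big)=s_e+t_e\mathbf 1\{\sigma_i=\sigma_j\},
\]
where $s_e,t_e\ge0$ depend only on $z$, and $s_e+t_e\le1$. Expanding the product gives
\begin{equation}\label{eq:FK}
Q_f=4\,\E\sum_{o\subset f}\Gamma(o)\prod_{e\in o}t_e\prod_{e\in f\setminus o}s_e,
\qquad
\Gamma(o)=\E\big[\sigma_1\sigma_2\mathbf 1_{A_o}\,\big|\,z\big],
\end{equation}
where $A_o$ is the event that $\sigma_i=\sigma_j$ for all $ij\in o$.

\textbf{2) Lower bound.} If $o$ connects $1$ and $2$, then $\Gamma(o)=\PP(A_o\,|\,z)\ge0$. Otherwise, let $B_1$ and $B_2$ be the vertex sets of their components, and put
\[
\gamma(B)=\prod_{i\in B}\pi_i-\prod_{i\in B}(1-\pi_i)\ge0.
\]
Then $\Gamma(o)$ equals $\gamma(B_1)\gamma(B_2)$ times the conditional probability that the spins are constant on each of the other components. So $\Gamma\ge0$, and $Q_f\ge0$ for every $f\subset\Lambda$.

\textbf{3) Upper bound.} We claim that
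\begin{equation}\label{eq:Gamma}
\Gamma(o)\le\sum_{\substack{f\subset o\\ \text{linear forest}}}\Gamma(f).
\end{equation}
If $o$ contains a path $f$ from $1$ to $2$, then $A_o\subset A_f$, so $\Gamma(o)\le\Gamma(f)$. Otherwise, for each $j\in B_1$ choose a path $P_j\subset o$ from $1$ to $j$, with vertex set $V_j$; for $j=1$ the path is empty and $V_1=\{1\}$. With $\theta_i=(1-\pi_i)/\pi_i\in[0,1]$,
\[
\gamma(B_1)=\Big(1-\prod_{i\in B_1}\theta_i\Big)\prod_{i\in B_1}\pi_i
\le\sum_{j\in B_1}(1-\theta_j)\prod_{i\in V_j}\pi_i
\le\sum_{j\in B_1}\gamma(V_j).
\]
The same holds for $B_2$, with paths $P_l$ from $2$ to $l\in B_2$. The linear forests $P_j\cup P_l$ are distinct for distinct pairs $(j,l)$, and $\Gamma(P_j\cup P_l)=\gamma(V_j)\gamma(V_l)$. This proves \eqref{eq:Gamma}.

Insert \eqref{eq:Gamma} into the expansion \eqref{eq:FK} of $Q_\Lambda$, and sum over $o\supset f$ first. We obtain
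\[
Q_\Lambda\le\sum_{\substack{f\subset\Lambda\\ \text{linear forest}}}4\,\E\Big[\Gamma(f)\prod_{e\in f}t_e\prod_{e\in\Lambda\setminus f}(s_e+t_e)\Big].
\]
The last product is at most $1$. What remains is the term $o=f$ in the expansion of $Q_f$, whose other terms are non-negative.
\qed

\medskip
Since the lemma allows a different function on each link, it can be applied to one coordinate while the others are frozen. This is why the dimension plays no role in what follows.

\begin{theorem}[Positive correlations]\label{thm:corr}
Let $Y=(Y_1,\dots,Y_M)$ be nodes of a reflective ensemble. Let $F$ and $G$ be finite products of monotone kernels, possibly all different, each evaluated at a pair of distinct nodes. Then
\begin{equation}\label{eq:FG}
\E[F(Y)G(Y)]\ge\E F(Y)\;\E G(Y).
\end{equation}
In particular, for all graphs $g,g'$ and all $f\subset g$,
\begin{equation}\label{eq:corr}
\rho_{g\cup g'}\ge\rho_g\,\rho_{g'},\qquad\qquad \eps_g\ge x^{|g|-|f|}\,\eps_f\ge0.
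\end{equation}
\end{theorem}

\pf
Let $\tilde Y$ be an independent copy of $Y$, and order the $Md$ pairs $(i,k)$ arbitrarily. Let $Y^{(\ell)}$ be the array that agrees with $Y$ in the first $\ell$ entries and with $\tilde Y$ in the others. Then
\begin{equation}\label{eq:telescope}
\Cov(F,G)=\sum_{\ell=1}^{Md}\Delta_\ell(F,G),\qquad
\Delta_\ell(F,G)=\E\Big[F(Y)\big(G(Y^{(\ell)})-G(Y^{(\ell-1)})\big)\Big].
\end{equation}
Let $(i,k)$ be the $\ell$-th pair, and condition on all entries of $Y$ and $\tilde Y$ whose coordinate index differs from $k$. The remaining $2M$ variables are i.i.d.\ with law $\tau_k$. Take them as the vertices of a multigraph $\Lambda$, with $a=Y_i^k$ as vertex $1$ and $b=\tilde Y_i^k$ as vertex $2$. Each factor of $F(Y)G(Y^{(\ell-1)})$ is a non-increasing function of the distance between two of these variables, and defines a link of $\Lambda$. Passing from $Y^{(\ell-1)}$ to $Y^{(\ell)}$ replaces $b$ by $a$. Since $a$ and $b$ are i.i.d.,
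\begin{equation}\label{eq:step}
\Delta_\ell(F,G)=\E\big[K_\Lambda(a,a)-K_\Lambda(a,b)\big]=\tfrac12\,\E\,Q_\Lambda(a,b)\ge0.
\end{equation}
This proves \eqref{eq:FG}. The first inequality in \eqref{eq:corr} follows because $W_{g\cup g'}\ge W_gW_{g'}$. Adding one link at a time gives $\rho_f\ge x^{|f|}$ and $\rho_g\ge x^{|g|-|f|}\rho_f$, which are the other two.
\qed

\medskip
For $d=1$, the theorem says that two convex sets of the form $\{y\in\R^M:|y_i-y_j|\le r_{ij}\ \text{for all }i<j\}$ are positively correlated under $\tau^{\otimes M}$, for every symmetric unimodal $\tau$.

Gluing also gives two bounds in the opposite direction, which we need in the next section.

\begin{proposition}\label{prop:upper}
In a reflective ensemble:
\begin{enumerate}
\item for every graph $g$ and every link $e\notin g$,
\begin{equation}\label{eq:forest}
\Cov(W_g,W_e)\le\sum_{\substack{f\subset g\\ \text{\rm linear forest}}}\Cov(W_f,W_e);
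\end{equation}
\item for every $n\ge3$,
\begin{equation}\label{eq:pendant}
\rho_{C_{n+1}}\le\rho_{C_n^+}.
\end{equation}
\end{enumerate}
\end{proposition}

\pf
\textbf{1)} Take $F=W_g$ and $G=W_e$ in \eqref{eq:step}. Then $\Lambda$ consists of a copy of $g$ on the vertices $Y_1^k,\dots,Y_M^k$ and of one more link $\tilde e$. A subgraph of $\Lambda$ that omits $\tilde e$ leaves vertex $2$ isolated, so its $Q$ vanishes. A linear forest that contains $\tilde e$ has the form $f\cup\tilde e$, where $f\subset g$ is a linear forest. Moreover, $\frac12\E\,Q_{f\cup\tilde e}=\Delta_\ell(W_f,W_e)\ge0$ for every $f\subset g$. The upper bound of Lemma~\ref{lem:glue} therefore gives
\[
\Delta_\ell(W_g,W_e)\le\sum_{\substack{f\subset g\\ \text{linear forest}}}\Delta_\ell(W_f,W_e).
\]
Summing over $\ell$ proves \eqref{eq:forest}.

\textbf{2)} Let $L(y,z)$ be the density of a path with $n$ links whose endpoints are fixed at $y$ and $z$. For two independent nodes $Y_1,Y_2$,
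\[
\rho_{C_{n+1}}=\E\big[W(Y_1,Y_2)L(Y_1,Y_2)\big],\qquad
\rho_{C_n^+}=\E\big[W(Y_1,Y_2)L(Y_1,Y_1)\big].
\]
In the second argument of $L$, replace the coordinates of $Y_2$ by those of $Y_1$, one at a time. At step $k$, condition on all coordinates other than the $k$-th, including those of the inner nodes of the path. Put $a=Y_1^k$ and $b=Y_2^k$. The factor $W(Y_1,Y_2)$ becomes a symmetric function $\omega(a,b)\ge0$, and the path defines a multigraph $\Lambda$ as before. The expectation changes by
\[
\E\big[\omega(a,b)\big(K_\Lambda(a,a)-K_\Lambda(a,b)\big)\big]=\tfrac12\,\E\big[\omega(a,b)\,Q_\Lambda(a,b)\big],
\]
which is non-negative because Lemma~\ref{lem:glue} holds pointwise in $a$ and $b$.
\qed

\section{Excess of triangles controls the excess of every subgraph}
\label{sec:triangle}

By \eqref{eq:corr}, any graph $g$ that contains a triangle satisfies $\eps_g\ge x^{|g|-3}\eps_3$. We now prove an upper bound that is also linear in $\eps_3$, and that holds for all graphs.

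\begin{theorem}[Triangles control all deviations]\label{thm:triangle}
In a reflective ensemble, every graph $g$ satisfies
\begin{equation}\label{eq:main}
0\le\eps_g\le5\cdot3^{|g|}\,\frac{\eps_3}{x}.
\end{equation}
For $M\ge3$, the total variation distance $\mathrm{TV}_M$ between the RGG on $M$ nodes and the ER graph on $M$ nodes with link probability $x$ satisfies
\begin{equation}\label{eq:TV}
\eps_3\le\mathrm{TV}_M\le3\cdot7^{\binom M2}\,\frac{\eps_3}{x}.
\end{equation}
\end{theorem}

\pf
Put $U=W-x$, so that $|U|\le1$, and let $u_f=\E\prod_{ij\in f}U(Y_i,Y_j)$. Then
\begin{equation}\label{eq:expand}
\rho_g=\sum_{f\subset g}x^{|g|-|f|}u_f.
\end{equation}
If a component of $f$ is a single link, then $u_f=0$. For the path with two links, $u_f=v$. We write $q=u_{C_4}$.

\textbf{1) Three nodes.} Applying \eqref{eq:corr} to the two-link path inside the triangle gives $xv\le\eps_3$. By \eqref{eq:expand}, $u_{C_3}=\eps_3-3xv$. Hence
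\begin{equation}\label{eq:three}
v\le\eps_3/x,\qquad |u_{C_3}|\le2\eps_3.
\end{equation}

\textbf{2) Graphs that are not cliques.} We use a Cauchy--Schwarz estimate of the kind found in \cite{Lovasz}. For $k\ge1$, let
\[
J_k(z_1,\dots,z_k)=\E\prod_{j=1}^kU(Y_1,z_j),\qquad N_k=\int J_k^2\,d\nu^{\otimes k}=\E\big[J_2(Y_1,Y_2)^k\big].
\]
Then $N_1=v$, and $N_k\le N_2=q$ for $k\ge2$ because $|J_2|\le1$. Suppose that $f$ has two non-adjacent vertices of degrees $k,l\ge1$. Integrating over these two nodes produces a factor $J_k$ and a factor $J_l$. Bounding all other factors by $1$, we get
\begin{equation}\label{eq:CS}
|u_f|\le\sqrt{N_kN_l}\le\max(v,q).
\end{equation}

\textbf{3) The $4$-cycle.} Let ``path'' and ``star'' denote the two trees with three links. By \eqref{eq:expand},
\begin{align*}
\rho_{C_4}&=x^4+4x^2v+4x\,u_{\rm path}+q,\\
\rho_{C_3^+}&=x^4+x\eps_3+2x^2v+2x\,u_{\rm path}+x\,u_{\rm star}+u_{C_3^+}.
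\end{align*}
The first bound in \eqref{eq:CS} gives $|u_{\rm path}|\le v$, $|u_{\rm star}|\le v$ and $|u_{C_3^+}|\le\sqrt{vq}\le(v+q)/2$. Thus \eqref{eq:pendant} with $n=3$ implies $q\le x\eps_3+3v+(v+q)/2$, that is,
\begin{equation}\label{eq:q}
q\le2x\eps_3+7v\le9\eps_3/x.
\end{equation}
Combining \eqref{eq:three}, \eqref{eq:CS} and \eqref{eq:q}, we find
\begin{equation}\label{eq:uf}
|u_f|\le9\eps_3/x
\end{equation}
for every non-empty set of links $f$ that is not a clique on four or more vertices.

\textbf{4) General graphs.} The forest bound lets us avoid the large cliques. For $e\notin g$,
\[
\eps_{g\cup e}=x\,\eps_g+\Cov(W_g,W_e).
\]
For a linear forest $f\subset g$,
\[
\Cov(W_f,W_e)=\sum_{f'\subset f}x^{|f|-|f'|}\,u_{f'\cup e}.
\]
Each graph $f'\cup e$ has at most one cycle, so \eqref{eq:uf} applies to it. There are at most $3^{|g|}$ pairs $f'\subset f\subset g$. By \eqref{eq:forest},
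\[
\eps_{g\cup e}\le\eps_g+9\cdot3^{|g|}\,\eps_3/x.
\]
Starting from the empty graph, we get $\eps_g\le\frac92(3^{|g|}-1)\,\eps_3/x$, which proves \eqref{eq:main}.

\textbf{5) Total variation.} The event that the nodes $1,2,3$ form a triangle gives the lower bound in \eqref{eq:TV}. By inclusion--exclusion, the probabilities that the two random graphs equal a given $g$ differ by $\sum_{g'\supset g}(-1)^{|g'|-|g|}\eps_{g'}$. Therefore
\[
\mathrm{TV}_M\le\frac12\sum_{g'}2^{|g'|}\eps_{g'}\le\frac52\cdot7^{\binom M2}\,\frac{\eps_3}{x},
\]
where the sum runs over all graphs on the $M$ nodes.
\qed

\medskip
The factor $1/x$ cannot be improved in order. Replacing $W$ by $\lambda W$, with $0<\lambda\le1$, multiplies $x$, $v$ and $\eps_3$ by $\lambda$, $\lambda^2$ and $\lambda^3$. For the two-link path, $\eps_g$ and $\eps_3/x$ therefore scale in the same way.

If we ask only about convergence, any graph with a cycle can replace the triangle.

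\begin{corollary}\label{cor:forcing}
Fix a graph $g$ that contains a cycle, and consider a sequence of reflective ensembles with $x$ bounded away from $0$. If $\eps_g\to0$, then $\mathrm{TV}_M\to0$ for every fixed $M$.
\end{corollary}

\pf
Let $C_n\subset g$. By \eqref{eq:corr}, $\eps_{C_n}\to0$ and $v\to0$. With $L$ as in the proof of Proposition~\ref{prop:upper},
\[
\rho_{C_{n+1}}\le\rho_{C_n^+}=\E\big[D(Y_1)L(Y_1,Y_1)\big]\le x\rho_{C_n}+\sqrt v.
\]
So $\eps_{C_{n+1}}\to0$ as well, and we may assume that $n$ is even. Let $\lambda_j$ be the eigenvalues of the operator with kernel $W$ on $L^2(\nu)$. The largest one satisfies $\lambda_1\ge x$, and $\sum_j\lambda_j^2\le1$. Since
\[
\eps_{C_n}=(\lambda_1^n-x^n)+\sum_{j>1}\lambda_j^n,
\]
both $\lambda_1-x$ and $\sup_{j>1}|\lambda_j|$ tend to zero. Hence $\eps_3=\sum_j\lambda_j^3-x^3\to0$, and \eqref{eq:TV} applies.
\qed

\section{Hard geometric graphs deviate uniformly in the dimension}
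\label{sec:hard}

A matching has zero excess in any RGG, since its links are independent. The next result shows that in the hard ensembles matchings are the only exception. For symmetric unimodal densities, this confirms the expectation expressed in \cite{Erba}.

\begin{theorem}\label{thm:hard}
Let $0<p<\infty$ and $0<x<1$. Let $\tau$ be symmetric unimodal and atomless, with finite moment of order $2p$. There is $c=c(\tau,p,x)>0$ such that, for every $d\ge1$ and every connected graph $g$, the hard RGG \eqref{eq:W} with link density $x$ satisfies
\begin{equation}
\rho_g\ge(1+c)^{\lfloor|g|/2\rfloor}\,x^{|g|}.
\end{equation}
\end{theorem}

\pf
A connected graph with an even number of links can be partitioned into paths with two links \cite{Kotzig}. If $|g|$ is odd, we first set aside a pendant link or a link of a cycle. Writing $v_d$ for the value of $v$ in dimension $d$, Theorem~\ref{thm:corr} gives
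\[
\rho_g\ge(1+v_d/x^2)^{\lfloor|g|/2\rfloor}\,x^{|g|}.
\]
It remains to show that $\inf_dv_d>0$.

Centre $\tau$ at the origin. Its support is $\R$ or an interval $[-b,b]$. In the second case $\tau([b-t,b])\le\tau([-t/2,t/2])$ for all $t\ge0$, so $|y-b|$ stochastically dominates $2|y|$ when $y\sim\tau$.

\textbf{1) Fixed dimension.} Write the linking condition as $\|y-z\|_p\le s$, with $s>0$. The function $D$ is continuous because $\nu$ has a density. If $v_d=0$, then $D=x$ on the support of $\nu$. This is impossible if the support is $\R^d$, since $D$ vanishes at infinity. In the bounded case it would give
\[
x=D(b,\dots,b)\le\PP(\|Y_1\|_p\le s/2)\le\PP(\|Y_1\|_p\le s)=D(0)=x.
\]
The law of $\|Y_1\|_p$ would then have mass on both sides of the interval $(s/2,s)$ and none inside it. This is impossible because the support of $\nu$ is connected. So $v_d>0$.

\textbf{2) Large dimension.} The function $\psi(y)=\int|y-z|^p\,\tau(dz)$ is continuous. It is not constant on the support of $\tau$: either it is unbounded there, or $\psi(b)\ge2^p\psi(0)>\psi(0)$. Its variance $\beta$ under $\tau$ is therefore positive. As in \cite{Erba}, the pair $(\|Y_1-Y_2\|_p^p,\|Y_1-Y_3\|_p^p)$, centred and divided by $\sqrt d$, converges in law to a Gaussian pair $(Z,Z')$ with covariance $\beta$. The rescaled cutoff converges to the $x$-quantile $t$ of $Z$. Hence
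\[
v_d\to\PP(Z\le t,\,Z'\le t)-x^2,
\]
which is positive because $\beta>0$.
\qed

\section{Positive correlations single out symmetric unimodal laws}
\label{sec:converse}

The central limit theorem used in \cite{Erba} depends on $\tau$ only through a few moments. Exact positive correlation is much more demanding.

\begin{theorem}[Converse]\label{thm:converse}
Let $\tau$ be a probability measure on $\R$ whose support is an interval. The following are equivalent:
\begin{enumerate}
\item $\tau$ is symmetric unimodal;
\item $\rho_{g\cup g'}\ge\rho_g\rho_{g'}$ for all $g,g'$, in all the ensembles \eqref{eq:W} with coordinate law $\tau$;
\item the same inequality holds for $d=1$, $p=2$ and all Rayleigh functions with $r>0$ and $\eta\in\{2,4,6,\dots\}$.
\end{enumerate}
Moreover, if $\tau$ has no centre of symmetry, then for every $d$ and every $r$ the inequality fails for some $g,g'$ in the Rayleigh ensemble with $p=\eta=2$.
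\end{theorem}

\pf
Theorem~\ref{thm:corr} shows that the first statement implies the second, which contains the third. For the rest we may assume that the support $I$ is not a single point. Let $d=1$ and $W(y,z)=H(y-z)$, where $H(t)=\exp[-\xi(t/r)^\eta]$ and $\eta$ is even. In steps 1 and 2 we assume the inequality for this one function $H$ only.

\textbf{1) A common maximum.} For a connected rooted graph $g$ with at least one link, let $\phi_g(y)$ be its density with the root fixed at $y$. This function is positive and $C^1$, and it vanishes at infinity because $\phi_g\le D$. Its maximizers in $I$ thus form a non-empty compact set.

Given $g_1,\dots,g_n$, join $k$ copies of each at a common root. The correlation inequality gives
\[
\int\prod_i\phi_{g_i}^k\,d\tau\ge\prod_i\int\phi_{g_i}^k\,d\tau.
\]
Taking $k$-th roots and letting $k\to\infty$, we get $\max_I\prod_i\phi_{g_i}\ge\prod_i\max_I\phi_{g_i}$. So these $n$ functions have a common maximizer. By compactness, some $m\in I$ maximizes every $\phi_g$ over $I$.

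If $m$ were the left endpoint of $I$, then $D'(m)=\int H'(m-z)\,\tau(dz)>0$, and $m$ would not maximize $D$, which is $\phi_g$ for a single link. The right endpoint is excluded in the same way. Thus $m$ is an interior point, and
\begin{equation}\label{eq:critical}
\phi_g'(m)=0\qquad\text{for all }g.
\end{equation}

\textbf{2) Symmetry.} We would like to apply \eqref{eq:critical} to multiple links. Since our graphs are simple, we approximate a link by a linear combination of longer paths.

Let $T$ be the operator with kernel $H(y-z)$ on $L^2(\tau)$. It is self-adjoint, with norm at most $1$. Hence $\Pi_n=1-(1-T^2)^n$ converges strongly to the projection onto $(\ker T)^\perp$. Write $H_y(z)=H(y-z)$ and $H'_y(z)=H'(y-z)$. For $\chi\in\ker T$, the $C^1$ function $y\mapsto\langle H_y,\chi\rangle$ vanishes $\tau$-almost everywhere, hence on all of $I$. So $H_m$ and $H'_m$ are orthogonal to $\ker T$, and
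\begin{equation}\label{eq:limit}
\Pi_nH_m\to H_m,\qquad \Pi_nH'_m\to H'_m\qquad\text{in }L^2(\tau).
\end{equation}

The quantity $(\Pi_nH_y)(z)$ is a linear combination of densities of paths from $y$ to $z$, each with at least three links. For $j\ge0$, the integral $\int(\Pi_nH_y)^{j+1}d\tau$ is therefore a linear combination of functions $\phi_g(y)$, where each $g$ is a simple graph made of $j+1$ such paths in parallel. Differentiating at $y=m$ and using \eqref{eq:critical}, we obtain
\[
\int\varphi(\Pi_nH_m)\;\Pi_nH'_m\,d\tau=0
\]
for $\varphi(t)=t^j$. Since $\Pi_nH_m$ is bounded, polynomial approximation extends this identity to all bounded Lipschitz functions $\varphi$. By \eqref{eq:limit},
\begin{equation}\label{eq:sym}
\int\varphi\big(H(m-z)\big)\,H'(m-z)\,\tau(dz)=0.
\end{equation}
For $A\subset(0,\infty)$, put $\tau_\pm(A)=\tau(m\pm A)$. Equation \eqref{eq:sym} says that the measures $|H'|\,\tau_+$ and $|H'|\,\tau_-$ have the same image under $H$. On $(0,\infty)$, $H$ is injective and $H'$ does not vanish. Hence $\tau_+=\tau_-$, and $\tau$ is symmetric about $m$.

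This also proves the last claim of the theorem. For $p=\eta=2$ the kernel factorizes over the coordinates, so each $\rho_g$ is the $d$-th power of its value in dimension one.

\textbf{3) Unimodality.} Assume now the third statement in full. A probability measure has at most one centre of symmetry, so $m$ does not depend on $H$, and we may take $m=0$. By step 1, $D(y)\le D(0)$ for all $y\in I$ and all admissible $H$.

For $s>0$, the Rayleigh functions $\exp[-(t/s)^{2n}/n]$ converge pointwise to $\mathbf 1\{|t|\le s\}$. Therefore $\tau([y-s,y+s])\le\tau([-s,s])$. By symmetry, the distribution function $\Phi$ of $\tau$ then satisfies
\[
\Phi(s+y)+\Phi(s-y)\le2\Phi(s)\qquad\text{for all }s>0,\ y\in I.
\]
Since $I$ contains a neighbourhood of $0$, $\Phi$ is locally midpoint-concave on $(0,\infty)$. Being monotone, it is concave there. Thus $\tau$ has a non-increasing density on $(0,\infty)$.
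\qed

\section{Discussion}
\label{sec:discussion}

We have shown that, for independent symmetric unimodal coordinates, the excess of cliques found in \cite{Erba} at $d=\infty$ is one case of an exact inequality, valid for all subgraphs and all dimensions. At fixed link density and fixed number of nodes, the excess of triangles determines the total variation distance from the ER graph up to constant factors.

Both facts bear on the use of RGGs as null models. If the population density of some subgraph lies \emph{below} its ER value, all reflective ensembles are ruled out at once, with no need to estimate the dimension, the metric or the activation function. The same is true if some subgraph has an excess larger than \eqref{eq:main} allows.

Two problems remain open. Theorem~\ref{thm:converse} concerns the correlation inequality, and we do not know whether the weaker bound $\rho_g\ge x^{|g|}$ holds for every coordinate law. Also, the constant in \eqref{eq:TV} grows quickly with $M$, so our bound does not recover the detection thresholds known on the sphere. It would be interesting to know whether, at fixed $x$, a bound of the form $\mathrm{TV}_M\le M^{C}\eps_3^{\,c}$ holds for all reflective ensembles.

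\appendix

\section{Three counterexamples}
\label{app:examples}

\textbf{General convex sets.} Let $(a,b)$ be uniform in $[-1,1]^2$. The symmetric convex sets $\{|a-b|\le1\}$ and $\{|a+b|\le1\}$ have probability $3/4$ each, while their intersection has probability $1/2<9/16$. So the Gaussian correlation inequality does not extend to the hypercube.

\medskip\noindent
\textbf{General increasing events.} Consider the hard RGG on $[0,1]$ as $r\to0$. A link, a two-link path and a triangle have densities asymptotic to $2r$, $4r^2$ and $3r^2$. Let $A$ be the event that node $3$ is linked to at least one of the nodes $1$ and $2$, and let $B$ be the event that $1$ and $2$ are linked. Then $\PP(A\cap B)\sim5r^2$, while $\PP(A)\PP(B)\sim8r^2$. The links therefore do not satisfy the Harris--FKG inequality, and Theorem~\ref{thm:corr} cannot be extended to all increasing events.

\medskip\noindent
\textbf{Dependent coordinates.} Inscribe an equilateral triangle in the unit circle of each of two orthogonal planes of $\R^4$, and let $\nu$ be uniform on the six vertices. The Euclidean distances are $\sqrt3$ within a triangle and $\sqrt2$ between the triangles. Take $h(0)=1$, $h(\sqrt2)=t$ and $h(\sqrt3)=0$. The kernel has eigenvalues $x=(1+3t)/6$, $(1-3t)/6$ and $1/6$, the last with multiplicity four. Hence
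\[
\eps_3=\frac{4-(3t-1)^3}{216},\qquad \eps_{C_4}=\frac{4+(3t-1)^4}{1296}.
\]
For $t=1$, which is a hard RGG, triangles are rarer than in the ER graph. For $3t-1=4^{1/3}$, triangles have exactly the ER density, while $4$-cycles do not. Thus Theorems~\ref{thm:corr} and~\ref{thm:triangle} both fail for general node distributions.

\end{document}
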